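# Minimax Off-Policy Exploitability-Evaluation and Equilibrium Selection in Extensive-Form Games without Logged Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation in games asks how exploitable a strategy profile is, given only records of other agents' play. We study this question in imperfect-information extensive-form games whose logs come from an unknown, arbitrarily correlated population of strategies. Let $N$ be the number of pairs of an information set and an action. Suppose that, along unilateral deviations from the target profile, density ratios are at most $C$ and logging propensities are at least $1/D$. We estimate the exploitability in a two-player zero-sum game to accuracy $\varepsilon$ from $O(CDN/\varepsilon^2)$ episodes. The estimator needs no propensities, model class or nuisance convergence rate, and the bound has no further dependence on the horizon or the number of histories. If some equilibrium is covered in this sense, the same number of episodes, up to logarithms, yields an $\varepsilon$-equilibrium. Both bounds are minimax optimal for large games up to logarithms. With only the density-ratio bound, which is the standard unilateral concentrability assumption, the minimax sample complexity becomes $\tilde\Theta(CN^2/\varepsilon)$. The upper bounds extend to multi-player general-sum games.

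## 1 Introduction

Off-policy evaluation (OPE) assesses a policy from data that other policies generated. In a game, the value against one opponent says little, so the natural target is exploitability, the gain available to best responders.

Abe and Kaneko [1] introduced off-policy exploitability evaluation for two-player zero-sum Markov games. Their doubly robust estimators are $\sqrt n$-consistent when two nuisance functions can be estimated fast enough. They named large extensive-form games as a direction for future work. Offline learning in tabular Markov games has since been largely settled. It suffices that the data cover unilateral deviations from an equilibrium [6, 24], and the sample complexity is then linear in the size of a policy profile, even when the behavior policy is unknown [21].

Imperfect information creates a new difficulty. There are far more joint histories than information sets, so a dataset of linear size may never show the same history twice. No value function can be learned from it. Importance sampling avoids this problem, but logs of human play or of pooled agents do not include propensities. Pooling also correlates the players, so the propensities cannot be estimated one information set at a time.

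In this study, we determine how much data such logs require. The table gives the number of episodes for large two-player zero-sum games. The first row is the standard importance sampling bound for evaluation. The other rows are our results, and each holds both for estimating exploitability and for finding an $\varepsilon$-equilibrium.

| Propensities | Coverage of unilateral deviations | Episodes |
|---|---|---|
| logged | ratio $\le C$ | $O(CN/\varepsilon^2)$ |
| not logged | ratio $\le C$, propensity $\ge 1/D$ | $\tilde\Theta(CDN/\varepsilon^2)$ |
| not logged | ratio $\le C$ | $\tilde\Theta(CN^2/\varepsilon)$ |

Missing propensities therefore cost a factor $D$, however many histories the game has. Without a bound on $D$, the linear sample complexity known for Markov games is impossible. For comparison, the recent tabular bound of Liu et al. [14] treats one-stage games with private types and independent logging. It is of order $CN^4/\varepsilon^2$ when each player has order $N$ types.

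Our estimator expands the inverse propensity into a geometric series. The $k$-th term is the probability that $k$ random logging profiles all fail to reproduce the observed play. We balance the Bellman residuals against every $k$-tuple of pure profiles, which balances them against the unknown population without estimating it.

The results concern sample complexity. Our algorithms take exponential time in general.

## 2 Preliminary

### 2.1 Extensive-Form Game

We consider a finite $m$-player extensive-form game with chance moves, perfect recall and terminal payoffs $r\in[0,1]^m$. Every player has at least one information set. Information set $I$ has action set $A(I)$, and $N=\sum_I|A(I)|$. A two-player game is zero-sum if $r_2=1-r_1$.

A pure profile $\lambda$ picks an action $\lambda(I)$ at each information set. The set $\Lambda$ of pure profiles satisfies $\log|\Lambda|\le N$. A policy profile $\pi$ picks a distribution $\pi(\cdot\mid I)$, and its value for player $i$ is $v_i(\pi)=\mathbb E_\pi[r_i]$.

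### 2.2 Nash Equilibrium and Exploitability

The exploitability of $\pi$ is
$$v^{\exp}(\pi)=\sum_{i=1}^m\Big(\max_{\lambda_i}v_i(\lambda_i,\pi_{-i})-v_i(\pi)\Big),$$
where $\lambda_i$ ranges over the pure strategies of player $i$. It is zero exactly at Nash equilibria. We call $\pi$ an $\varepsilon$-equilibrium if $v^{\exp}(\pi)\le\varepsilon$.

## 3 Off-Policy Evaluation in Extensive-Form Games

The data are $n\ge2$ independent episodes $(I_1,a_1,\dots,I_T,a_T,r)$, where the length $T$ is random. Each episode is played by a fresh, unobserved pure profile drawn from an unknown distribution $\xi$ on $\Lambda$. The learner knows the information sets, their owners and their actions, and nothing else about the game.

We place no structure on $\xi$. If players act on their own information and on private or shared randomness independent of chance, then fixing the random seeds gives a pure profile. The model thus includes independent behavior policies, matchmaking among many agents, and randomly sampled checkpoints of a training run.

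### 3.1 Notation

A *record* is a prefix $z_h=(I_1,a_1,\dots,I_h,a_h)$, with $z_0=\emptyset$. The next observation $o_{h+1}$ is $I_{h+1}$ if $h<T$ and $r$ if $h=T$. A pure profile *follows* $z_h$ if $\lambda(I_j)=a_j$ for all $j\le h$, and otherwise it *misses* $z_h$. Define
$$\xi(z)=\Pr_{\lambda\sim\xi}(\lambda\text{ follows }z),\qquad \pi(z_h)=\prod_{j\le h}\pi(a_j\mid I_j).$$
We call $\xi(z)$ the *propensity*. Both quantities are nonincreasing along an episode.

Let $\chi(z,o)$ be the sum, over tree nodes with record $z$ and observation $o$, of the product of the chance probabilities leading to the node. Put $\chi(z)=\sum_o\chi(z,o)$. An episode passes through $(z,o)$ with probability $\chi(z,o)\xi(z)$ in the logs and $\chi(z,o)\pi(z)$ under $\pi$. Hence, for every function $F$,
$$\mathbb E_\xi\sum_{h=0}^T\pi(z_h)F(z_h,o_{h+1})=\mathbb E_\pi\sum_{h=0}^T\xi(z_h)F(z_h,o_{h+1}).\tag{1}$$

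Let $Z$ be the number of records with $\chi(z)>0$. A game is *timeable* [8] if its information sets can be numbered so that the numbers increase along every play. In a timeable two-player game, a record is determined by each player's last information set and action, so $Z\le(N+1)^2$. With many players, $Z$ can be exponential in $N$.

We write $\lesssim$ for inequality up to a universal constant, and $\iota=N+\log(1/\delta)$ for $\delta\in(0,1)$.

**Definition 1 (Coverage).** For $1\le C\le D\le\infty$ with $C$ finite, let
$$\rho(z)=\max\{\pi(z)/C,\ 1/D\},\qquad \beta_{C,D}(\pi)=\Pr\nolimits_\pi\big(\xi(z_h)<\rho(z_h)\text{ for some }h\big).$$
Put $\bar\beta_{C,D}(\pi)=\max_{i,\lambda_i}\beta_{C,D}(\lambda_i,\pi_{-i})$. The profile $\pi$ is *$(C,D)$-covered* if $\beta_{C,D}(\pi)=0$, and *unilaterally $(C,D)$-covered* if $\bar\beta_{C,D}(\pi)=0$.

Unilateral $(C,\infty)$-coverage is the usual unilateral concentrability. For a pure target, it already implies unilateral $(C,C)$-coverage. The parameters concern whole records, so they can be large in deep games.

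We have $\beta_{C,D}(\pi)\le\bar\beta_{C,D}(\pi)$. Indeed, play under $\pi$ is a mixture of play under the profiles $(\lambda_i,\pi_{-i})$, and each of these gives weight at least $\pi(z)$ to the records it reaches.

## 4 Off-Policy Value Estimators

### 4.1 Estimator without Propensities

Fix a target $\pi$ and an outcome $y\in[0,1]$ computed from the episode, such as $y=r_i$. For a function $Q$ from records to $[0,1]$, define the residuals
$$\Delta_h(Q)=\sum_a\pi(a\mid I_{h+1})Q(z_h,I_{h+1},a)-Q(z_h)\quad(h<T),\qquad \Delta_T(Q)=y-Q(z_T).$$

The estimator uses rates $\eta_k>0$ for $k\ge0$ and a cutoff $\kappa(z)\in\{0,1,\dots,\infty\}$. The cutoff must be nondecreasing along episodes, finite where $\pi(z)>0$, and satisfy
$$k<\kappa(z)\ \Longrightarrow\ \eta_k\pi(z)\le\tfrac12.\tag{2}$$
A tuple $\boldsymbol\lambda\in\Lambda^k$ misses $z$ if all its entries do. The empty tuple misses every record. For $\boldsymbol\lambda\in\Lambda^k$, define
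$$f_{\boldsymbol\lambda}(z)=\pi(z)\mathbf 1\{k<\kappa(z),\ \boldsymbol\lambda\text{ misses }z\},$$
$$G_{\boldsymbol\lambda}(Q)=\sum_{h=0}^Tf_{\boldsymbol\lambda}(z_h)\Delta_h(Q),\qquad B_{\boldsymbol\lambda}=\max_hf_{\boldsymbol\lambda}(z_h).$$

**Algorithm 1: Off-policy value estimator.**

*Input:* the data, $\pi$, $(\eta_k)$, $\kappa$, a prefix-closed set of records $\mathcal R$, and an outcome $y$ that is zero unless $z_T\in\mathcal R$.

1. For all $k\ge0$, $\boldsymbol\lambda\in\Lambda^k$ and $s=\pm1$, set $w_1(\boldsymbol\lambda,s)=2^{-k-2}|\Lambda|^{-k}$.
2. For $t=1,\dots,n$, define
$$W_t(z)=\sum_{k,\boldsymbol\lambda,s}s\,\eta_k\,w_t(\boldsymbol\lambda,s)f_{\boldsymbol\lambda}(z),\qquad Q_t(z)=\mathbf 1\{z\in\mathcal R,\ W_t(z)>0\}.$$
Evaluate $G_{\boldsymbol\lambda}(Q_t)$ on episode $t$ and set $w_{t+1}(\boldsymbol\lambda,s)=w_t(\boldsymbol\lambda,s)\big(1+s\eta_kG_{\boldsymbol\lambda}(Q_t)\big)$.

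*Output:* $\hat v=\bar Q(\emptyset)$, where $\bar Q=\frac1n\sum_tQ_t$.

**Theorem 1 (Estimation error bound of the value estimator).** *Let $\pi$ be $(C,D)$-covered with $D<\infty$, and let $\ell=2\log(4|\Lambda|/\delta)$. Run Algorithm 1 with $y=r_i$, with $\mathcal R$ the set of all records, and with*
$$\eta_k^2=\frac{(k+1)^3e^{k/(2D)}\ell}{48Cn},\qquad\kappa(z)=\#\{k\ge0:\eta_k\pi(z)\le\tfrac12\}.$$
*Then, with probability at least $1-\delta$,*
$$|\hat v-v_i(\pi)|\le64\sqrt{CD\ell/n}.$$

The theorem holds with the same proof if $\Lambda$ is replaced by any known set containing the support of $\xi$.

*Proof sketch of Theorem 1.* The proof uses four lemmas. The first removes the horizon.

**Lemma 1.** *For every episode, every $Q$ and every $\sigma\le T$,*
$$\Big|\sum_{h=\sigma}^T\pi(z_h)\Delta_h(Q)\Big|\le\pi(z_\sigma).$$
*In particular, $|G_{\boldsymbol\lambda}(Q)|\le B_{\boldsymbol\lambda}$.*

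The second writes the error as an average over tuples drawn from the population.

**Lemma 2.** *For every $Q$,*
$$\mathbb E_\pi y-Q(\emptyset)=\sum_{k\ge0}\mathbb E_{\boldsymbol\lambda\sim\xi^k}\mathbb E_\xi G_{\boldsymbol\lambda}(Q)+\mathrm{Rem}(Q),$$
*where $\mathrm{Rem}(Q)=\mathbb E_\pi\sum_h(1-\xi(z_h))^{\kappa(z_h)}\Delta_h(Q)$ and $0^0=1$.*

The third controls all tuples at once. Its expectations are over a fresh episode, with $\bar Q$ held fixed.

**Lemma 3.** *Let $\ell_k=2k\log(2|\Lambda|)+\log(16/\delta)$. With probability at least $1-\delta$, for all $k$ and all $\boldsymbol\lambda\in\Lambda^k$,*
$$|\mathbb E_\xi G_{\boldsymbol\lambda}(\bar Q)|\le\frac{\ell_k}{n\eta_k}+2\eta_k\mathbb E_\xi B_{\boldsymbol\lambda}^2.$$

The fourth shows that long tuples tend to miss only records of small propensity.

**Lemma 4.** *Fix an episode, draw $\boldsymbol\lambda\sim\xi^k$, and let $\tau$ be the first $h$ at which $\boldsymbol\lambda$ misses $z_h$, or $\infty$ if there is none. For $u\in[0,1]$,*
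$$\Pr(\tau\le T,\ \xi(z_\tau)\ge u)\le(1-u)^k.$$

Tuples of length $k$ thus have complexity of order $k\ell$ and average second moment of order $Ck^{-2}e^{-k/(2D)}$. Their errors sum to order $\sqrt{CD\ell/n}$. Appendix B.1 gives the full proof.

### 4.2 Confidence Intervals without Coverage

To select a profile, we must evaluate candidates that may be uncovered, and we cannot check coverage directly because $\xi$ is unknown. The next theorem gives intervals that are always valid and are short for covered targets.

**Theorem 2 (Adaptive confidence interval).** *Given only the data, $\pi$, $i$ and $\delta$, one can compute an interval $[v_i^-(\pi),v_i^+(\pi)]$ such that, with probability at least $1-\delta$, it contains $v_i(\pi)$ and satisfies both of the following bounds.*

*(a) For all $1\le C\le D<\infty$,*
$$v_i^+-v_i^-\lesssim\log^3(n)\sqrt{CD\iota/n}+\beta_{C,D}(\pi)\log n.$$

*(b) If $\pi$ is $(C,\infty)$-covered, then with $x=\log(16n/\delta)$,*
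$$v_i^+-v_i^-\lesssim\sqrt{Cx/n}+C(Z+x)/n.$$

*Proof sketch of Theorem 2.* For (a), each tuple $\boldsymbol\mu$ proposes a covered region, namely the records that its entries follow. We run Algorithm 1 with outcome zero outside that region, add an estimate of the exit probability, and minimize over $\boldsymbol\mu$. If $\pi$ is covered, the added term restores the lost outcome for every $\boldsymbol\mu$. Without coverage, a tuple drawn from $\xi$ still loses more outcome than it gains from that term and from the remainder. The minimum is therefore a lower bound. For (b), we replay logged observations to simulate $\pi$. Appendix B.2 gives both constructions.

## 5 Off-Policy Exploitability Estimators

For a target $\pi$, we apply Section 4 to $\pi$ and to each pure unilateral deviation, with confidence parameter $\delta/(2m|\Lambda|)$. Define
$$\hat v^{\exp}(\pi)=\sum_i\Big(\max_{\lambda_i}\hat v_i(\lambda_i,\pi_{-i})-\hat v_i(\pi)\Big),$$
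$$v^{\exp}_\pm(\pi)=\sum_i\Big(\max_{\lambda_i}v_i^\pm(\lambda_i,\pi_{-i})-v_i^\mp(\pi)\Big).$$
Let $C_\pi$ be the least $C$ for which $\pi$ is unilaterally $(C,\infty)$-covered, or $\infty$ if there is none. Let $\mathcal E_n(\pi)$ be the smaller of
$$\inf_{1\le C\le D<\infty}\Big[\log^4(n)\sqrt{\tfrac{CD\iota}{n}}+\bar\beta_{C,D}(\pi)\log n\Big]\quad\text{and}\quad\log(n)\Big[\sqrt{\tfrac{C_\pi\iota}{n}}+\tfrac{C_\pi(Z+\iota)}{n}\Big].$$

**Theorem 3 (Estimation error bound of the exploitability estimator).** *Each statement holds with probability at least $1-\delta$.*

*(a) If $\pi$ is unilaterally $(C,D)$-covered with $D<\infty$, then*
$$|\hat v^{\exp}(\pi)-v^{\exp}(\pi)|\lesssim m\sqrt{CD\iota/n}.$$

*(b) For any fixed $\pi$, the interval $[v_-^{\exp}(\pi),v_+^{\exp}(\pi)]$ contains $v^{\exp}(\pi)$ and has length $\lesssim m\,\mathcal E_n(\pi)$.*

For example, take $m$ bidders with $S$ types and $A$ bids each, and a pure target. Suppose that in half of the episodes a uniformly random bidder submits a uniformly random bid while the others follow the target. The other half is arbitrary, and the learner is not told which half an episode belongs to. Then we may take $C=D=2mA$, and $N=mSA$. The sample size in Theorem 3(a) is polynomial in $m$, although there are $S^m$ type profiles and payoffs may depend on them arbitrarily.

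## 6 Best Evaluation Policy Profile Selection

**Algorithm 2: Off-policy profile selection.**

1. Let $\Pi$ be the set of profiles whose action probabilities are multiples of $1/(nN^2)$.
2. Compute $v_+^{\exp}(\pi)$ for each $\pi\in\Pi$, with $\delta$ replaced by $\delta/|\Pi|$.

*Output:* $\hat\pi\in\arg\min_{\pi\in\Pi}v_+^{\exp}(\pi)$.

**Theorem 4 (Exploitability bound of the selected profile).** *With probability at least $1-\delta$, simultaneously for all policy profiles $\pi$,*
$$v^{\exp}(\hat\pi)-v^{\exp}(\pi)\lesssim m\,\mathcal E_n(\pi).$$

In particular, if some Nash equilibrium is unilaterally $(C,D)$-covered, then $\tilde O(m^2CDN/\varepsilon^2)$ episodes give an $\varepsilon$-equilibrium. The algorithm does not know that equilibrium, $C$ or $D$.

*Proof sketch of Theorem 4.* Every profile can be rounded into $\Pi$ with little change in exploitability or coverage. We compare $\hat\pi$ with the rounded profile using Theorem 3(b). See Appendix B.4.

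## 7 Lower Bounds

We consider two tasks, each to be solved with probability at least $2/3$.

- *Evaluation:* estimate, within $\varepsilon$, the exploitability of a given unilaterally $(C,D)$-covered profile.
- *Selection:* output an $\varepsilon$-equilibrium, given that some Nash equilibrium is unilaterally $(C,D)$-covered.

For either task, let $n^*(N,C,D,\varepsilon)$ be the least sample size at which one algorithm succeeds on all such instances of timeable two-player zero-sum games of size at most $N$.

**Theorem 5 (Minimax lower bound).** *There is a universal $N_0$ such that the following holds for both tasks, for $N\ge N_0$, $C\ge32$ and $\varepsilon\le1/128$.*

*(a) If $C\le D\le\varepsilon^2N$, then $n^*(N,C,D,\varepsilon)\gtrsim\dfrac{CDN}{\varepsilon^2\log N}$.*

*(b) If $N\ge3C$, then $n^*(N,C,\infty,\varepsilon)\gtrsim\dfrac{CN^2}{\varepsilon\log N}$.*

*The hard games have at most four decisions per play.*

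*Proof sketch of Theorem 5.* A majority vote lets one action of player 2 have correlation of order $1/\sqrt k$, with any prescribed signs, with $k$ actions of player 1. A game of size $N$ can therefore contain order $DNk$ pairs of types whose propensities are perturbed independently. We choose their probabilities by moment matching, so that the logs hide whether the perturbations favor high or low payoffs. See Appendix B.5.

**Corollary 1.** *For both tasks:*

- *Under the conditions of Theorem 5(a), $n^*(N,C,D,\varepsilon)=\tilde\Theta(CDN/\varepsilon^2)$.*
- *Under the conditions of Theorem 5(b) and $N\ge1/\varepsilon$, $n^*(N,C,\infty,\varepsilon)=\tilde\Theta(CN^2/\varepsilon)$.*

This follows from Theorems 3–5 and $Z\le(N+1)^2$. For evaluation in the first case, the two bounds differ by a single factor $\log N$.

If propensities were logged, $r_i\pi(z_T)/\xi(z_T)$ would be an unbiased estimate with range and variance at most $C$. Bernstein's inequality and a union bound over deviations would then solve evaluation with $O(CN/\varepsilon^2)$ episodes. The extra cost of evaluation in Theorem 5 is thus due to the missing propensities.

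## 8 Related Work

In OPE, doubly robust estimators [9, 11] and their game versions [1] combine estimates of value functions and density ratios. Methods for several logging policies [10] use data labeled by logger. Minimax Q-function learning [17] balances Bellman residuals against a class of weights, and [18] studies occupancy-ratio evaluation without Bellman completeness.

The closest idea to Algorithm 1 is universal adaptability [12]: in one-step problems, a predictor balanced against a class of propensity weights can replace propensity estimation. Our choice of $Q_t$ is defensive forecasting [19] with the multiplicative update of [5]. The geometric series for an inverse probability is the basis of geometric resampling [16], where the learner can sample its own policy. Our contribution here is to use that series when the policy cannot be sampled, with sharp and horizon-free variance bounds and a certificate of coverage. The replay procedure in Theorem 2(b) is the queue-based evaluator of [15], for which we bound the number of failed episodes.

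For offline Markov games, unilateral coverage was identified in [6, 24], and tabular minimax rates were obtained in [21]. Minimizing an upper confidence bound on exploitability follows [23]. These studies assume a commonly observed state.

For extensive-form games, importance sampling with known strategies appears in [4]. Online self-play attains sample complexity linear in $N$ [3, 7], using the players' knowledge of their own sampling probabilities. Offline equilibrium finding was studied with learned models in [13]. Liu et al. [14] proved finite-sample bounds for one-stage games with private information, in the tabular case and with realizable function classes. We know of no earlier minimax rates for offline extensive-form games.

Our lower bound builds on moment matching [20] and on its use for treatment effects with many discrete confounders [22]. In that work, each confounder value may have its own propensity. Here the propensities must arise from players who see only their own information. We achieve this with the majority construction used in classical random access codes [2].

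## 9 Conclusion

We determined, up to logarithms, the sample complexity of exploitability evaluation and equilibrium selection in large extensive-form games without logged propensities. It is linear in the size of a strategy when propensities are bounded below, and quadratic under unilateral concentrability alone. Three questions remain open: whether the linear rate is attainable in polynomial time, whether it holds for adaptively collected logs, and what the exact rate is when $\varepsilon^2N<D<N$.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $N$, $Z$ | numbers of information set–action pairs and of reachable records |
| $\Lambda$ | set of pure profiles |
| $\xi(z)$, $\pi(z)$ | probabilities that the population and the target follow $z$ |
| $\rho(z)$ | propensity required by coverage |
| $\beta$, $\bar\beta$ | probability of violating coverage, and its maximum over deviations |
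| $\tau$ | first time a tuple misses the record |

Symbols introduced inside a proof are local to that proof.

## Appendix B: Proofs of Theorems

### B.1 Proof of Theorem 1

Let $H_{\boldsymbol\lambda}=\pi(z_\tau)\mathbf 1\{\tau\le T\}$, so that $B_{\boldsymbol\lambda}\le H_{\boldsymbol\lambda}$. By (1) and coverage,
$$\mathbb E_\xi H_{\boldsymbol\lambda}^2=\mathbb E_\pi[\xi(z_\tau)\pi(z_\tau);\tau\le T]\le C\,\mathbb E_\pi[\xi(z_\tau)^2;\tau\le T].$$
Every record reached by $\pi$ has $\xi(z)\ge1/D$. For a fixed episode of $\pi$, Lemma 4 therefore gives
$$\Pr(\tau\le T,\ \xi(z_\tau)\ge u)\le(1-\max\{u,1/D\})^k\le e^{-k/(2D)}(1-u)^{k/2}.$$
Since $\int_0^12u(1-u)^{k/2}\,du=8/((k+2)(k+4))$, we obtain
$$\mathbb E_{\boldsymbol\lambda\sim\xi^k}\mathbb E_\xi H_{\boldsymbol\lambda}^2\le V_k:=\frac{8Ce^{-k/(2D)}}{(k+1)^2}.$$

Next we bound the remainder. For $\xi(z)>0$, we have $(1-\xi(z))^{\kappa(z)}=\xi(z)\sum_{k\ge\kappa(z)}(1-\xi(z))^k$. By (1),
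$$\mathrm{Rem}(Q)=\sum_{k\ge0}\mathbb E_{\boldsymbol\lambda\sim\xi^k}\mathbb E_\xi\sum_{h\ge\tau}\mathbf 1\{\eta_k\pi(z_h)>\tfrac12\}\,\pi(z_h)\Delta_h(Q).$$
The inner sum is empty unless $\eta_kH_{\boldsymbol\lambda}>1/2$. In that case it runs over an interval starting at $\tau$, so it is a difference of two sums covered by Lemma 1. Its absolute value is then at most $2H_{\boldsymbol\lambda}\le4\eta_kH_{\boldsymbol\lambda}^2$. Hence $|\mathrm{Rem}(Q)|\le\sum_k4\eta_kV_k$.

We have $\ell_k\le(k+1)\ell$ and $\eta_k^2=(k+1)\ell/(6nV_k)$. By Lemmas 2 and 3, with probability at least $1-\delta$,
$$|\hat v-v_i(\pi)|\le\sum_{k\ge0}\Big(\frac{(k+1)\ell}{n\eta_k}+6\eta_kV_k\Big)=2\sqrt{\frac{48C\ell}{n}}\sum_{k\ge0}\frac{e^{-k/(4D)}}{\sqrt{k+1}}.$$
The last sum is at most $1+\int_0^\infty x^{-1/2}e^{-x/(4D)}\,dx\le4.6\sqrt D$, and $2\sqrt{48}\cdot4.6<64$. ∎

### B.2 Proof of Theorem 2

Write $v=v_i(\pi)$. We construct an interval for each part, each with failure probability at most $\delta/2$, and intersect them with $[0,1]$.

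**Part (a).**

*Step 1: Construction.* Fix powers of two $C\le D\le n$, and write $\beta=\beta_{C,D}(\pi)$. Set
$$M=1+\lfloor\log_2n\rfloor,\quad L=\lceil24\log n\rceil,\quad R=8M,\quad K=RLD,\quad A=2RLC.$$
Let $j(z)=L\,2^{\lceil\log_2(1/\rho(z))\rceil}$ and $\kappa(z)=Rj(z)$. Then $L/\rho\le j\le2L/\rho$ and $j\le LD$. The function $j$ is nondecreasing along an episode and divides it into at most $M$ intervals on which $j$ is constant. We call these *blocks*. Moreover,
$$k<\kappa(z)\ \Longrightarrow\ k<K\ \text{ and }\ \pi(z)\le A/(k+1).\tag{3}$$
Set
$$\delta'=\frac{\delta}{12M^2|\Lambda|^{LD}},\qquad\Gamma=2K\log(2|\Lambda|)+\log\frac{16}{\delta'},$$
$$\eta_k=(k+1)\sqrt{\frac{\Gamma}{2An}},\qquad\varepsilon_0=2(1+\log K)\sqrt{\frac{2A\Gamma}{n}}.$$
Thus $\varepsilon_0\lesssim\log^3(n)\sqrt{CD\iota/n}$. If $2A\Gamma>n$, then $\varepsilon_0>1$ and we use the lower bound $0$. Otherwise (3) implies (2).

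For $\boldsymbol\mu\in\Lambda^{LD}$, call $z$ an *exit* if the first $j(z)$ entries of $\boldsymbol\mu$ all miss $z$. Let $\theta$ be the first $h$ at which $z_h$ is an exit, or $\infty$. Let $\mathcal R_{\boldsymbol\mu}$ be the set of records none of whose prefixes, including the record itself, is an exit. Define
$$y_{\boldsymbol\mu}=\frac{1+r_i}2\mathbf 1\{\theta=\infty\},\qquad\psi_{\boldsymbol\mu}=\frac{\pi(z_\theta)}{\rho(z_\theta)}\mathbf 1\{\theta<\infty\}\in[0,C],\qquad p_{\boldsymbol\mu}=\Pr\nolimits_\pi(\theta<\infty).$$
Let $\hat v_{\boldsymbol\mu}$ be the output of Algorithm 1 for $(\mathcal R_{\boldsymbol\mu},y_{\boldsymbol\mu})$, and let $\hat\psi_{\boldsymbol\mu}$ be the sample mean of $\psi_{\boldsymbol\mu}$. Our lower bound is
$$v^-=2\min_{\boldsymbol\mu}(\hat v_{\boldsymbol\mu}+\hat\psi_{\boldsymbol\mu})-1-4\varepsilon_0.$$

*Step 2: Concentration.* By (3), $B_{\boldsymbol\lambda}^2\le\frac A{k+1}\pi(z_\tau)\mathbf 1\{\tau\le T\}$. By (1) and Lemma 4,
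$$\mathbb E_{\boldsymbol\lambda\sim\xi^k}\mathbb E_\xi B_{\boldsymbol\lambda}^2\le\frac A{k+1}\int_0^1(1-u)^k\,du=\frac A{(k+1)^2}.$$
Apply Lemma 3 with confidence parameter $\delta'$, so that $\ell_k\le\Gamma$ for $k<K$. Term $k<K$ of Lemma 2 is then at most $\frac2{k+1}\sqrt{2A\Gamma/n}$ in absolute value, and the later terms vanish. The total is at most $\varepsilon_0$.

Put $u_h=(1-\xi(z_h))^{\kappa(z_h)}$. We have $\Delta_h(\bar Q)=0$ for $h\ge\theta$. For $h<\theta$, averaging over the next action lets us replace $\Delta_h(\bar Q)$ in the remainder by $\bar Q(z_{h+1})-\bar Q(z_h)$, where $\bar Q(z_{T+1})$ means $y_{\boldsymbol\mu}$.

Within a block $b$, $u_h$ is nondecreasing. Summation by parts bounds the absolute contribution of the block by $U_b=\max\{u_h:h\in b,\ h<\theta\}$, with $\max\emptyset=0$. Therefore
$$|\hat v_{\boldsymbol\mu}-\mathbb E_\pi y_{\boldsymbol\mu}|\le\varepsilon_0+\mathbb E_\pi\sum_bU_b.\tag{4}$$

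Let $s=\sqrt{C\Gamma/n}\le1$. For $X\in[0,1]$, we have $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-sX}\le e^{-s(1-s/2)\mathbb EX}$. Chernoff's method for $X=\psi_{\boldsymbol\mu}/C$ gives, with failure probability at most $2\delta'$,
$$(1-s/2)\,\mathbb E_\xi\psi_{\boldsymbol\mu}-s\le\hat\psi_{\boldsymbol\mu}\le2\,\mathbb E_\xi\psi_{\boldsymbol\mu}+s^2.\tag{5}$$
So (4) and (5) hold for all $\boldsymbol\mu$ except with probability $\delta/(4M^2)$. We work on this event. By (1),
$$\mathbb E_\xi\psi_{\boldsymbol\mu}=\mathbb E_\pi[\xi(z_\theta)/\rho(z_\theta);\ \theta<\infty].\tag{6}$$
We also use $1/n\le s\le\varepsilon_0/4$.

*Step 3: Validity.* Draw $\boldsymbol\mu\sim\xi^{LD}$ and put $\bar p=\mathbb E_{\boldsymbol\mu}p_{\boldsymbol\mu}$. Fix an episode and a block $b$. Within the block, the events "$z_h$ is an exit" increase with $h$. Their probabilities are $q_h=(1-\xi(z_h))^{j(z_h)}$, and $u_h=q_h^R$. The last of these probabilities, $q$, is at most $\Pr_{\boldsymbol\mu}(\theta<\infty)$.

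If $U_b\ge x>0$, then the first $h\in b$ with $q_h\ge x^{1/R}$ is not an exit. Hence
$$\mathbb E_{\boldsymbol\mu}U_b\le\int_0^{q^R}(1-x^{1/R})\,dx=q^R(1-q)+\frac{q^{R+1}}{R+1}\le\frac{2q}R.$$
Summing over blocks gives $\mathbb E_{\boldsymbol\mu}\mathbb E_\pi\sum_bU_b\le2M\bar p/R=\bar p/4$.

By the same nesting, the probability that a given block contains an exit with $\xi>\rho/8$ is at most $e^{-L/8}\le n^{-3}$. Since $\xi/\rho\le D$, equation (6) gives
$$\mathbb E_{\boldsymbol\mu}\mathbb E_\xi\psi_{\boldsymbol\mu}\le\bar p/8+DMn^{-3}\le\bar p/8+1/n.$$
Finally, $\mathbb E_\pi y_{\boldsymbol\mu}\le(1+v)/2-p_{\boldsymbol\mu}/2$. A minimum is at most an average, so
$$\min_{\boldsymbol\mu}(\hat v_{\boldsymbol\mu}+\hat\psi_{\boldsymbol\mu})\le\frac{1+v}2-\frac{\bar p}2+\varepsilon_0+\frac{\bar p}4+\frac{\bar p}4+\frac2n+s^2\le\frac{1+v}2+2\varepsilon_0.$$
Thus $v^-\le v$, with no assumption on coverage.

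*Step 4: Width.* Fix any $\boldsymbol\mu$. On an episode with $\xi\ge\rho$ throughout, $u_h\le e^{-RL}$. Hence $\mathbb E_\pi\sum_bU_b\le1/n+M\beta$. By (6), $\mathbb E_\xi\psi_{\boldsymbol\mu}\ge p_{\boldsymbol\mu}-\beta$. Also $\mathbb E_\pi y_{\boldsymbol\mu}\ge(1+v)/2-p_{\boldsymbol\mu}$. Now (4) and (5) give
$$\hat v_{\boldsymbol\mu}+\hat\psi_{\boldsymbol\mu}\ge\frac{1+v}2-\varepsilon_0-\frac1n-\frac{3s}2-(M+1)\beta.$$
Therefore $v^-\ge v-8\varepsilon_0-2(M+1)\beta$.

Take the largest $v^-$ over the at most $M^2$ pairs $(C,D)$. Obtain $v^+$ by applying the same procedure to $1-r_i$. The total failure probability is at most $\delta/2$. For arbitrary $C\le D$, round both up to powers of two, which cannot increase $\beta$. If the rounded $D$ exceeds $n$, the claimed bound is trivial. This proves (a).

**Part (b).** Give each reachable record $z$ an independent infinite tape of i.i.d. observations with law $\chi(z,\cdot)/\chi(z)$. We may regard the logs as generated by reading the next unread entry at every visit. The learner then knows the first $n(z)$ entries of each tape, where $n(z)$ counts the logged visits to $z$.

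For each $n'\in\{1,\dots,n\}$, simulate $n'$ episodes of $\pi$, reading the tapes again from the start. With the infinite tapes, these episodes are i.i.d. with the law of play under $\pi$. Say that a simulated episode *fails* if it needs an entry unknown to the learner.

After one episode fails at $z$, all later episodes through $z$ fail, and descendants of $z$ can be reached only through $z$. The learner can therefore reproduce every episode that does not fail. Let $F$ count the failures, and let $S$ be player $i$'s total payoff in the other episodes. By Hoeffding's inequality,
$$\frac S{n'}-\sqrt{\frac x{2n'}}\le v\le\frac{S+F}{n'}+\sqrt{\frac x{2n'}}$$
holds for all $n'$ except with probability $\delta/8$. We intersect these intervals.

For an antichain $\mathcal A$ of records in the prefix order, let $d(\mathcal A)$ and $n(\mathcal A)$ count the infinite-tape simulated episodes and the logged episodes that pass through it. These counts are binomial. If $p$ is the probability of passing through $\mathcal A$ under $\pi$, the logged probability is at least $p/C$. There are at most $2^Z$ antichains. Except with probability $\delta/8$, Chernoff's method gives, for all $\mathcal A$ and $n'$,
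$$d(\mathcal A)\le2n'p+(Z+x),\qquad n(\mathcal A)\ge\frac{np}{2C}-(Z+x).$$

The claim is trivial if $n<8C$. Otherwise take $n'=\lfloor n/(8C)\rfloor$, and let $\mathcal A$ consist of the minimal records with more simulated than logged visits. Every failed episode passes through $\mathcal A$, so $F\le d(\mathcal A)$. Also $n(\mathcal A)\le d(\mathcal A)$, which forces $n'p\le Z+x$. Thus $F\le3(Z+x)$, and (b) follows. ∎

### B.3 Proof of Theorem 3

There are at most $2m|\Lambda|$ pairs of a player and a profile to evaluate, and $\log(2m|\Lambda|)\lesssim N$. The coverage parameters of the deviations also apply to $\pi$, because $\beta\le\bar\beta$. Apply Theorem 1 for (a) and Theorem 2 for (b), with a union bound. A maximum changes by at most the largest change in its arguments, so each of the $m$ summands contributes at most twice the largest error or width. ∎

### B.4 Proof of Theorem 4

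The claim is trivial if $N>n$, so assume $N\le n$. Then $\log|\Pi|\le N\log(nN^2+1)\lesssim N\log n$. With probability at least $1-\delta$, Theorem 2 holds for every interval computed by Algorithm 2, with $\iota$ and $x$ both replaced by $O(\iota\log n)$. The definition of $\mathcal E_n$ absorbs this logarithm. Hence, for all $\tilde\pi\in\Pi$,
$$0\le v_+^{\exp}(\tilde\pi)-v^{\exp}(\tilde\pi)\lesssim m\,\mathcal E_n(\tilde\pi).$$

Given $\pi$, construct $\tilde\pi\in\Pi$ by rounding down at each information set and giving the remaining mass to a most likely action. Then
$$\tilde\pi(a\mid I)\le\Big(1+\frac{|A(I)|^2}{nN^2}\Big)\pi(a\mid I).$$
No information set repeats in a play, so $\tilde\pi(z)\le e^{1/n}\pi(z)$ on reachable records. The same inequality holds after any unilateral deviation.

The corresponding episode laws are therefore within $1/n$ in total variation, which gives $v^{\exp}(\tilde\pi)\le v^{\exp}(\pi)+2m/n$. The inequality also gives $\bar\beta_{2C,2D}(\tilde\pi)\le2\bar\beta_{C,D}(\pi)$ and $C_{\tilde\pi}\le2C_\pi$, so $\mathcal E_n(\tilde\pi)\lesssim\mathcal E_n(\pi)$. The theorem follows from
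$$v^{\exp}(\hat\pi)\le v_+^{\exp}(\hat\pi)\le v_+^{\exp}(\tilde\pi).\qquad∎$$

### B.5 Proof of Theorem 5

We use the following interpolation fact.

**Lemma 5.** *For every integer $d\ge2$, there are $t_0,\dots,t_d\in[1,d^2]$ and nonzero reals $\omega_0,\dots,\omega_d$ such that*
$$\sum_l\omega_l=1,\qquad\sum_l\omega_lt_l^p=0\quad(1\le p\le d),\qquad\Omega:=\sum_l|\omega_l|\le5.$$

Let $D\ge C$, let $k\ge3$ be odd with $Dk\le N$, and let $\alpha\in(0,1]$. We show that both tasks require
$$n\gtrsim\frac{CDkN}{\alpha\log N}\qquad\text{whenever}\qquad\varepsilon\le\frac{\alpha}{64\sqrt k}.\tag{7}$$
For (a), take $\alpha=1$ and the largest odd $k\le(64\varepsilon)^{-2}$. For (b), take $k=3$, $D=N/3$ and $\alpha=128\varepsilon$.

Set
$$X=\lfloor C/32\rfloor,\quad J=\lfloor D/(32X)\rfloor,\quad G=2XJ,\quad Y=\lfloor N/4\rfloor,\quad d=\lceil\log_2(100N^2)\rceil.$$
Then $D/32\le G\le D/16$. Let
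$$\gamma=2^{-(k-1)}\binom{k-1}{(k-1)/2}\in\Big[\frac1{\sqrt{2k}},\frac12\Big],\qquad\Delta=\frac\gamma\Omega\ge\frac1{\sqrt{50k}}.$$

*Step 1: The game.* We give player 1 a payoff $u\in[-1,1]$ and set $r_1=(1+u)/2$.

1. Player 2 chooses *out*, which gives $u=\alpha\Delta/2$, or *in*.
2. After *in*, chance ends the game with $u=0$ with probability $1-\alpha$. Otherwise player 1 sees a uniform signal $x\in[X]$.
3. Player 1 quits, giving $u=0$, or chooses a door $(s,j)\in\{\pm1\}\times[J]$. Call $g=(x,s,j)$ a *group* and $s$ its *side*.
4. Chance draws $(i,y)\in[k]\times[Y]$ with probability proportional to a weight $c_{giy}\ge1$. Call $(g,i,y)$ a *cell*. Player 1 sees $i$ and picks $a=\pm1$. Player 2 sees only $y$ and picks $b=\pm1$.

The final payoffs are
$$u(+,+)=\zeta_{giy}\in\{\pm1\},\qquad u(+,-)=1,\qquad u(-,+)=-1,\qquad u(-,-)=0.$$
In this last stage, $+$ is weakly dominant for both players. The game is timeable and has perfect recall. Its size is
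$$2+X(2J+1)+2Gk+2Y\le3Gk+N/2\le N.$$

*Step 2: The population.* Each cell also has a sign $\varphi_{giy}$. A logging profile is drawn as follows.

- Player 2 chooses *in* with probability $1/2$.
- Independently, draw a uniform group $g^*=(x^*,s^*,j^*)$ and independent uniform signs $a_1,\dots,a_k$.
- Player 1 takes door $(s^*,j^*)$ at signal $x^*$, quits at other signals, and plays $a_i$ on seeing $i$.
- On seeing $y$, player 2 plays $b_y=\operatorname{sign}\sum_i\varphi_{g^*iy}a_i$.

One vote is pivotal with probability $\gamma$. Given that a logged episode reaches a cell, the actions $(a,b)$ therefore have probability $(1+\gamma\varphi ab)/4\ge1/8$.

Let $\pi^s$ be the profile in which player 2 chooses *out*, player 1 picks a uniform door on side $s$, and both play $+$ in the last stage. Under any unilateral deviation, the records reached before a door have propensity at least $1/2$. The later records have target weight at most $1/J$ and propensity at least $1/(16G)$. Since $16G/J\le C$ and $16G\le D$, both $\pi^+$ and $\pi^-$ are unilaterally $(C,D)$-covered.

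*Step 3: Two priors.* Fix $\sigma=\pm1$ and put $H=\sum_l|\omega_l|/t_l$. Independently for each cell, draw independent $l$ and $\varphi$ with
$$\Pr(l)=\frac{|\omega_l|}{Ht_l},\qquad\Pr(\varphi)=\frac{1-\gamma\varphi}2.$$
Set $c=t_l$ and $\zeta=-\sigma s\varphi\operatorname{sign}(\omega_l)$, where $s$ is the side of the cell. Then $\mathbb Ec=\Omega/H$ and $\mathbb E[c\,\sigma s\zeta]=\gamma/H=\Delta\,\mathbb Ec$.

The value of group $g$ is $V_g=\sum_{i,y}c_{giy}\zeta_{giy}/\sum_{i,y}c_{giy}$. The variables $c(\sigma s\zeta-\Delta\pm\Delta/4)$ have means $\pm\Delta\,\mathbb Ec/4$ and lie in intervals of length $3d^2$. Since $\mathbb Ec\ge1$, Hoeffding's inequality gives
$$|\sigma sV_g-\Delta|\le\Delta/4\quad\text{for all }g,\tag{8}$$
except with probability $2G\exp(-Y/(3600d^4))$. This is at most $1/100$ when $N_0$ is large.

*Step 4: Either task reveals $\sigma$.* Suppose (8) holds. Against $\pi_1^\sigma$, choosing *in* gives expected $u$ at least $3\alpha\Delta/4$. So $\pi^\sigma$ is an exact Nash equilibrium, and the game has value $\alpha\Delta/2$ in units of $u$.

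Against $\pi_1^{-\sigma}$, choosing *in* and then $+$ gives at most $-3\alpha\Delta/4$. After rescaling to $r$, $v^{\exp}(\pi^+)$ is zero if $\sigma=+1$ and at least $\alpha\Delta/2$ if $\sigma=-1$. Since $\varepsilon<\alpha\Delta/8$, successful evaluation of $\pi^+$ identifies $\sigma$.

For any profile $\hat\pi$, let $q_s$ be the probability that player 1 picks side $s$, averaged over signals. If $q_\sigma\le q_{-\sigma}$, then choosing *in* and $+$ holds player 1 to
$$\alpha\Big(\frac{5\Delta}4q_\sigma-\frac{3\Delta}4q_{-\sigma}\Big)\le\frac{\alpha\Delta}4.$$
In that case $v^{\exp}(\hat\pi)\ge\alpha\Delta/8>\varepsilon$. So every $\varepsilon$-equilibrium has $q_\sigma>q_{-\sigma}$ and identifies $\sigma$.

*Step 5: A Poisson experiment hides $\sigma$.* Let $\nu=1/(4ed)$. In each cell, observe independent counts
$$n_{ab}\sim\mathrm{Poisson}\big(\nu c(1+\gamma\varphi ab)/4\big),$$
and observe $\zeta$ if $n_{++}\ge1$. Outcomes with $n_{++}=0$ have the same probability under both priors. For an outcome with $n_{++}\ge1$, total count $p$ and either value of $\zeta$, the two probabilities differ in absolute value by
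$$\Big|\frac1H\sum_l\omega_lt_l^{p-1}\nu^pe^{-\nu t_l}\Big|\cdot\Big|\mathbb E_\varphi\Big[\varphi\prod_{a,b}\frac{((1+\gamma\varphi ab)/4)^{n_{ab}}}{n_{ab}!}\Big]\Big|.$$

For $p=1$, the second factor vanishes because $\mathbb E[\varphi(1+\gamma\varphi)]=0$. For $p\ge2$, its sum over count patterns is at most $1/p!$ by the multinomial theorem. In the first factor, expand $e^{-\nu t_l}=\sum_q(-\nu t_l)^q/q!$. Lemma 5 removes all terms with $p+q\le d+1$. The total variation distance for one cell is thus at most
$$\sum_{p+q\ge d+2}\frac{(\nu d^2)^{p+q}}{p!\,q!}=\sum_{j\ge d+2}\frac{(d/(2e))^j}{j!}\le\sum_{j\ge d+2}2^{-j}\le2^{-d}.$$
There are at most $N^2$ independent cells, so the distance for the whole experiment is at most $1/100$.

*Step 6: Reduction to the logs.* Fix an instance. In random order, the Poisson observations of group $g$ are i.i.d. copies of the last stage of a logged episode in that group. Their number is Poisson with mean at least $\nu kY$.

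The law of a logged episode up to the choice of door does not depend on the instance, and the episode enters each group with probability $\alpha/(2XG)$. We can therefore simulate the logs by drawing these initial parts and completing them with unused Poisson observations.

Suppose $n\le XG\nu kY/(2\alpha)$. Then the expected demand in each group is at most $\nu kY/4$. Apply Chernoff bounds to demand and supply at the threshold $\nu kY/2$. Some group runs out with probability at most $2Ge^{-\nu kY/12}$, which is at most $1/100$ when $N_0$ is large.

The laws of the logs under the two priors are consequently within $3/100$ in total variation. No test then recovers a uniform $\sigma$ with probability above $0.515$. By Steps 3 and 4, an algorithm for either task would recover it with probability at least $2/3-1/100$. Hence $n>XG\nu kY/(2\alpha)$, which is (7). ∎

## Appendix C: Proofs of Lemmas

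### C.1 Proof of Lemma 1

Since $\pi(z_h)\pi(a\mid I_{h+1})=\pi(z_h,I_{h+1},a)$, the terms for the actions actually played cancel. The sum equals
$$-\pi(z_\sigma)Q(z_\sigma)+\sum_{h=\sigma}^{T-1}\sum_{a\ne a_{h+1}}\pi(z_h,I_{h+1},a)Q(z_h,I_{h+1},a)+\pi(z_T)y.$$
The coefficients after the first term are nonnegative and add up to $\pi(z_\sigma)$. Because $Q$ and $y$ lie in $[0,1]$, the first claim follows. The indicator in $f_{\boldsymbol\lambda}(z_h)$ is nondecreasing in $h$, which gives the second claim. ∎

### C.2 Proof of Lemma 2

A tuple drawn from $\xi^k$ misses $z$ with probability $(1-\xi(z))^k$. By (1),
$$\sum_k\mathbb E_{\boldsymbol\lambda}\mathbb E_\xi G_{\boldsymbol\lambda}(Q)=\mathbb E_\pi\sum_h\xi(z_h)\sum_{k<\kappa(z_h)}(1-\xi(z_h))^k\Delta_h(Q)=\mathbb E_\pi\sum_h\Delta_h(Q)-\mathrm{Rem}(Q).$$
Under $\pi$, the first term of $\Delta_h(Q)$ for $h<T$ is the conditional mean of $Q(z_{h+1})$ given $(z_h,I_{h+1})$. Telescoping gives $\mathbb E_\pi\sum_h\Delta_h(Q)=\mathbb E_\pi y-Q(\emptyset)$. ∎

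### C.3 Proof of Lemma 3

By Lemma 1 and (2), $|\eta_kG_{\boldsymbol\lambda}(Q_t)|\le1/2$, so all weights stay positive. They initially sum to one. Only finitely many change in round $t$, and their total changes by $\sum_hW_t(z_h)\Delta_h(Q_t)$. Every term of this sum is nonpositive:

- If $z_h\notin\mathcal R$, then $\Delta_h(Q_t)=0$.
- If $z_h\in\mathcal R$ and $W_t(z_h)>0$, then $Q_t(z_h)=1$ and $\Delta_h(Q_t)\le0$.
- If $z_h\in\mathcal R$ and $W_t(z_h)\le0$, then $Q_t(z_h)=0$ and $\Delta_h(Q_t)\ge0$.

Hence every weight is always at most one.

Fix $(\boldsymbol\lambda,s)$. Put $p=w_1(\boldsymbol\lambda,s)$ and $X_t=s\eta_kG_{\boldsymbol\lambda}(Q_t)$, evaluated on episode $t$. We have shown that $\prod_t(1+X_t)\le1/p$. Let $\mathbb E_t$ condition on the episodes before $t$, which determine $Q_t$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, the product
$$\prod_{t=1}^n\frac{\exp(\mathbb E_tX_t-2\mathbb E_tX_t^2)}{1+X_t}$$
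has expectation at most one. By Markov's inequality, except with probability $\delta p$,
$$\sum_t\mathbb E_tX_t\le\log\frac1{\delta p^2}+2\sum_t\mathbb E_tX_t^2\le\ell_k+2n\eta_k^2\,\mathbb E_\xi B_{\boldsymbol\lambda}^2.$$
Because $G_{\boldsymbol\lambda}$ is affine in $Q$, the left side equals $ns\eta_k\mathbb E_\xi G_{\boldsymbol\lambda}(\bar Q)$. The failure probabilities $\delta p$ sum to $\delta$ over all $(\boldsymbol\lambda,s)$. ∎

### C.4 Proof of Lemma 5

Transport the Chebyshev polynomial of degree $d$ affinely from $[-1,1]$ to $[1,d^2]$, and call the result $P$. Let $t_0<\dots<t_d$ be its extremal points, where it takes the values $\pm1$ alternately. Let
$$\omega_l=\prod_{j\ne l}\frac{t_j}{t_j-t_l}$$
be the Lagrange weights for evaluation at zero. Interpolating $1,t,\dots,t^d$ gives the two identities. The signs of $\omega_l$ alternate, so
$$\sum_l|\omega_l|=|P(0)|=\frac12\Big[\Big(\frac{d+1}{d-1}\Big)^d+\Big(\frac{d-1}{d+1}\Big)^d\Big]\le\frac{9+1}2=5.\qquad∎$$
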